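# Tight bounds for online multi-resource load balancing with reassignment cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online load balancing in which every job selects one of several load vectors, each using at most $k$ resources. Jobs never depart, and they may be reassigned at arbitrary job-individual costs. For every $\delta\in(0,1]$, we give a deterministic $\mathcal O(\log(2k/\delta))$-competitive algorithm that pays at most $1+\delta$ times the cost of assigning each job once. The ratio is independent of the numbers of jobs and resources, and it is optimal up to a constant factor, even for randomized algorithms. For fixed $\delta$, it is $\mathcal O(1)$ on unrelated machines and $\mathcal O(\log d)$ for $d$-dimensional vector scheduling. For $m$ resources, unrestricted load vectors and any reassignment factor $\beta\ge2$, we show that the optimal ratio, disregarding running time, is $\Theta\big(1+\log m/\log(2+\beta/\log m)\big)$. The lower bound holds for routing in directed networks with $m$ arcs.

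*Keywords:* Online load balancing, Vector scheduling, Routing, Recourse, Competitive analysis

## 1. Introduction

In the classical online model, every decision is final. For load balancing and routing, this costs a factor that is logarithmic in the size of the whole system, even if each job touches only a tiny part of it. Real systems can move a job or reroute a connection at some expense. It is therefore natural to ask how much of the logarithmic factor can be bought back, and at what price.

Berndt, Eberle, and Megow [6] studied this question in a model where each job has its own reassignment cost. The model includes both *recourse*, which counts moved jobs, and *migration*, which counts moved volume. For restricted assignment with $n$ jobs and $m$ machines, they obtained the competitive ratio $\mathcal O(\log\log mn)$ at constant amortized cost. They asked whether a constant ratio is possible and what can be done on unrelated machines. We answer both questions as the first case of a tight bound for jobs that occupy several resources at once.

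In *multi-resource load balancing*, there are $m$ resources, and jobs $1,\dots,n$ arrive one per round. Job $j$ reveals a cost $c_j\ge0$ and a finite, non-empty set of *options* $p\in\mathbb R_{\ge0}^m$. An assignment selects one option per job. The *load* of a resource is the corresponding coordinate of the sum of the selected options, and the *makespan* is the largest load. An instance has *sparsity* $k$ if every option has at most $k$ non-zero entries. Three classical problems are special cases.

- On *unrelated machines*, the resources are the machines, and $k=1$.
- In *vector scheduling* on unrelated machines, every machine has $d$ resources. A job places a machine-dependent vector on one of its eligible machines, so $k=d$.
- In *routing*, the resources are the arcs of a network. A job, or *request*, selects a path between its endpoints and adds its demand divided by the capacity to each arc of the path. The makespan is the congestion, and $k$ bounds the number of arcs of a permitted path.

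Let $C^\star_{\max}(t)$ be the optimal makespan of the first $t$ jobs, and let $C_t=\sum_{j\le t}c_j$. An algorithm pays $c_j$ when it first assigns job $j$ and in every later round in which it changes the option of $j$. It is *$\alpha$-competitive* with *reassignment factor* $\beta$ if, after every round $t$, its makespan is at most $\alpha C^\star_{\max}(t)$ and it has paid at most $\beta C_t$. For randomized algorithms, both bounds are in expectation against an oblivious adversary. Logarithms are binary unless indicated otherwise.

We show that a small reassignment budget replaces the size of the system by $k$ in the competitive ratio, and that a much larger budget gains only a constant factor more. For $k\ge2$ and unrestricted $m$, the optimal ratio is $\Theta(\log k)$ for all reassignment factors from $1+1/k$ to $1+k^{0.99}$.

### 1.1. Related work

Without reassignments, Aspnes et al. [1] give $\mathcal O(\log m)$-competitive algorithms for unrelated machines and for routing. This is optimal already for restricted assignment, as shown by Azar, Naor, and Rom [4]. For vector scheduling on $M$ unrelated machines, the optimal ratio is $\Theta(\log M+\log d)$ [15,17]. Offline, Harris and Srinivasan [13] remove the dependence on $M$ and obtain an $\mathcal O(\log d/\log\log d)$-approximation by partial resampling.

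Gupta, Kumar, and Stein [12] achieve the ratio $\mathcal O(\log\log mn)$ for restricted assignment with constant recourse, and [6] extends this to general costs. For unrelated machines and unit costs, Krishnaswamy, Li, and Suriyanarayana [16] obtain the ratio $2+\varepsilon$ with recourse $\mathcal O_\varepsilon(\log n)$. They also give a randomized $\mathcal O(\log\log n/\log\log\log n)$-competitive algorithm with constant recourse. Bhattacharya et al. [7] maintain fractional solutions of mixed packing and covering programs. In our setting, their movement bound is logarithmic in the number of options of a job, and this number can be exponential in routing.

Awerbuch et al. [3] give an $\mathcal O(\log m)$-competitive routing algorithm that also handles departures and reroutes each request $\mathcal O(\log m)$ times. For unit demands from a single source, constant congestion is possible at a rerouting cost within a constant factor of the optimal routing cost, provided that costs are charged per arc [12,16]. A polynomial lower bound on the recourse needed for a constant ratio is known when jobs may depart [16]. Our lower bounds use arrivals only.

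### 1.2. The rounding approach of [6,12,16]

These algorithms maintain a fractional assignment by augmenting a single-commodity flow, with gains in the case of [16], and then round it. Independent rounding works for jobs that are smaller than the optimum by a logarithmic factor. The larger jobs need separate treatment, which causes the doubly logarithmic ratios.

For $k\ge2$, the first step already breaks down. Moving a job to relieve one resource changes the load of several others, and the fractional problem is no longer a flow problem of this kind.

### 1.3. Our framework and our contribution

Section 2 gives a deterministic $\mathcal O(\log(2k/\delta))$-competitive algorithm with reassignment factor $1+\delta$, for $\delta\in(0,1]$ and arbitrary costs. It maintains no fractional solution. Resources have prices that only increase, a job takes its cheapest option, and an overloaded resource evicts the job that has paid least per unit of load. The price update follows online throughput maximization [2,8]. Eviction by density comes from allocation with free disposal [11], and Chan et al. [9] use one density per resource for sparse vectors. These algorithms may discard jobs, whereas we must place every evicted job again. We show that the prices pay for the entire resulting cascade.

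Section 3 contains lower bounds for randomized algorithms with unit costs. They superimpose many copies of the halving construction of [4] in such a way that one reassignment helps in only a few of them. We obtain the bound $\frac12\log(k/\delta)-3$ for every $\delta>0$, already for single-source routing on paths of at most $k\ge2$ arcs. In particular, single-source routing with a constant reassignment factor has ratio $\Omega(\log\log m)$, in contrast to the per-arc cost model of [12]. For vector scheduling on at least $d^8$ machines, the optimal ratio is $\Theta(\log d)$ whenever $1+1/d\le\beta\le1+\log d$.

Section 4 determines the tradeoff in terms of $m$ for all $\beta\ge2$, when running time is not restricted. For routing in directed networks, $\mathcal O(\log m)$ reroutings per request do not improve the order of the classical ratio, and a constant ratio needs $m^{\Omega(1)}$ of them. The matching algorithm for large $\beta$ uses the logarithmic method of Bentley and Saxe [5].

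## 2. Online load balancing with sparse options

In this section, we prove the following theorem.

**Theorem 1.** *Let $k\ge1$ and $0<\delta\le1$. For instances of sparsity $k$ with arbitrary costs, there is a deterministic $\mathcal O(\log(2k/\delta))$-competitive online algorithm with reassignment factor $1+\delta$.*

We may assume that all costs are positive. Indeed, the jobs of cost zero can be given to a second copy of the algorithm with fictitious unit costs, which at most doubles the ratio. A job that has the zero vector as an option is assigned to it for good and then ignored.

Set $\varepsilon=\delta/6$, and let $A$ be the least positive integer with

$$
(5/4)^A-1\ \ge\ (A+5)\,\frac{k}{4\varepsilon}. \tag{1}
$$

Then $A=\mathcal O(\log(2k/\delta))$.

### 2.1. Prices and evictions

We first describe a procedure for a fixed guess $T$ of the optimal makespan, and we scale the loads so that $T=1$. An option is *admissible* if all its entries are at most $1$. In round $t$, the *weight* of job $j\le t$ is

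$$
w_j(t)=c_j+\varepsilon C_t/j^2 .
$$

The second term only serves to bound the running time. Weights are non-decreasing in $t$, and $\sum_{j\le t}w_j(t)\le(1+2\varepsilon)C_t$.

Every resource $i$ has a *price* $y_i$, which is initially zero. At the start of round $t$, job $t$ is *waiting*. As long as some job $j$ is waiting, we perform three steps.

1. Assign $j$ to an admissible option $p$ that minimizes $\langle y,p\rangle$. We call this a *placement*. Its weight is $w_j(t)$, its *charge* is $\langle y,p\rangle$, and its *value* $v$ is the sum of the two. Its *density* on a resource $i$ with $p_i>0$ is $v/p_i$. These numbers never change afterwards.
2. For every $i$ with $p_i>0$, set $y_i\leftarrow(1+p_i/4)\,y_i+\varepsilon v/k$.
3. While some resource $i$ has load greater than $A$, it *evicts* a placement of least density on $i$ among the current placements that use $i$. The evicted job releases all its resources and becomes waiting.

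Let $W$ be the total weight of all placements made so far, including the evicted ones. The procedure *fails* if the new job has no admissible option, or if $W>(1+\delta)C_t$ after an execution of Step 2.

Every placement in round $t$ has weight at least $\varepsilon C_t/t^2$. Hence, the round is completed or fails after $\mathcal O(t^2/\delta)$ placements. After a completed round, the makespan is at most $A$, and the total cost paid is at most $W\le(1+\delta)C_t$. It remains to show that the procedure fails only if the guess is too small.

For $\theta>0$, let $S_i(\theta)$ be the sum of $p_i$ over all placements so far, evicted or not, that use $i$ with density at least $\theta$. Write $z_i=ky_i/(4\varepsilon)$. The next two lemmas hold whenever the prices have been updated for all placements.

**Lemma 1.** *For every resource $i$ and every $\theta>0$, we have $(5/4)^{S_i(\theta)}\le1+z_i/\theta$.*

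**Proof.** A placement with $p_i>0$ changes $z_i$ to $z_i'=(1+p_i/4)z_i+v/4$. If its density on $i$ is at least $\theta$, then $v\ge\theta p_i$, and so

$$
z_i'+\theta\ \ge\ (1+p_i/4)(z_i+\theta)\ \ge\ (5/4)^{p_i}(z_i+\theta).
$$

The last step uses $p_i\le1$. No other placement decreases $z_i$, and initially $z_i+\theta=\theta$. □

**Lemma 2.** *The total value of the placements evicted by resource $i$ is at most $y_i$.*

**Proof.** Suppose that $i$ has evicted some placement, so that $z_i>0$. Define $\theta_0>0$ by $1+z_i/\theta_0=(5/4)^A$.

When $i$ evicted a placement of density $\theta$, it carried load greater than $A$, all of density at least $\theta$. Thus $S_i(\theta)>A$, and Lemma 1 gives $\theta<\theta_0$. The value of a placement is $p_i$ times its density on $i$. Therefore, the total value evicted by $i$ is at most $\int_0^{\theta_0}S_i(\theta)\,d\theta$.

For $\theta\le\theta_0$, we have $1+z_i/\theta\le(5/4)^A\,\theta_0/\theta$. By Lemma 1 and $1/\ln(5/4)<5$,

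$$
\int_0^{\theta_0}S_i(\theta)\,d\theta
\le\int_0^{\theta_0}\Big(A+5\ln\frac{\theta_0}{\theta}\Big)d\theta
=(A+5)\,\theta_0
=\frac{A+5}{(5/4)^A-1}\cdot\frac{k}{4\varepsilon}\,y_i .
$$

By (1), this is at most $y_i$. □

**Lemma 3.** *If the jobs $1,\dots,t$ have an assignment of makespan at most $1$, then the procedure does not fail in round $t$.*

**Proof.** Let $p^1,\dots,p^t$ be the options of such an assignment. All of them are admissible. Consider the moment after any execution of Step 2 in round $t$. Let $P$ be the total charge of all placements so far, so that their total value is $W+P$. Let $Y=\sum_iy_i$.

A placement changes at most $k$ prices. It increases $Y$ by at most a quarter of its charge plus $\varepsilon$ times its value. Hence,

$$
Y\le P/4+\varepsilon(W+P). \tag{2}
$$

Every placement has been evicted or is the latest placement of its job. By Lemma 2, the evicted placements have total value at most $Y$. Prices and weights never decrease, and Step 1 selects a cheapest admissible option. So the latest placement of job $j$ has value at most $w_j(t)+\langle y,p^j\rangle$, where $y$ is the current price vector. Since $\sum_jp^j_i\le1$ for every $i$, these values sum to at most $(1+2\varepsilon)C_t+Y$. Together with (2),

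$$
W+P\ \le\ (1+2\varepsilon)C_t+2Y\ \le\ (1+2\varepsilon)C_t+2\varepsilon W+\big(\tfrac12+2\varepsilon\big)P .
$$

As $\frac12+2\varepsilon\le1$, we conclude that $W\le\frac{1+2\varepsilon}{1-2\varepsilon}\,C_t\le(1+\delta)C_t$. □

### 2.2. The final algorithm

**Proof of Theorem 1.** We run the procedure in phases, starting with $T=C^\star_{\max}(1)>0$. Each phase has its own prices, loads, job numbering and cost sums. Every round is simulated before it is carried out. If the simulation fails, we discard it and freeze the earlier jobs of the phase on their options. We then double $T$ and start a new phase whose first job is the current job.

By Lemma 3, a failure in round $t$ shows that $C^\star_{\max}(t)>T$. So every round ends, and the current guess always satisfies $T\le2C^\star_{\max}(t)$. The makespan is at most

$$
A\,(T+T/2+T/4+\cdots)\ \le\ 4A\,C^\star_{\max}(t).
$$

Every job belongs to exactly one phase, namely the one in which its round is completed. Each phase pays at most $1+\delta$ times the total cost of its jobs, so the reassignment factor is $1+\delta$. □

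For rational data, each placement adds polynomially many bits to the prices. The algorithm thus runs in polynomial time whenever a cheapest admissible option can be found in polynomial time. For paths with at most $k$ arcs, the Bellman–Ford recursion does this.

**Corollary 1.** *For every fixed $\delta>0$ and arbitrary costs, there are deterministic polynomial-time algorithms with reassignment factor $1+\delta$ and competitive ratio*

1. *$\mathcal O(1)$ for load balancing on unrelated machines,*
2. *$\mathcal O(\log d)$ for vector scheduling on unrelated machines in dimension $d\ge2$, and*
3. *$\mathcal O(\log k)$ for routing with arbitrary demands and capacities, if the algorithm and the optimum use paths of at most $k\ge2$ arcs.*

## 3. Lower bounds

All costs in this section equal $1$. For a string $x$, we denote its prefix of length $\ell$ by $x|_\ell$.

A *fractional algorithm* is deterministic and maintains, for each job, a probability distribution on its options. Its loads are the expected loads under these distributions. The *movement* of a job in a round after its arrival is the total variation distance between its old and its new distribution. Thus, over any interval of rounds, the probability of a set of options changes by at most the movement of the job.

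A randomized algorithm induces a fractional one, which gives each job the law of its current option. The fractional makespan is at most the expected makespan. The total movement is at most the expected number of reassignments, which is at most $(\beta-1)n$ for reassignment factor $\beta$. These bounds hold for every input, so we may average them over a random input.

### 3.1. Single-source routing

**Theorem 2.** *Let $k\ge2$ and $\delta>0$. There is a directed acyclic network whose paths have at most $k$ arcs and in which every randomized algorithm with reassignment factor $1+\delta$ has competitive ratio at least $\frac12\log(k/\delta)-3$. This holds even if all requests have unit demand, unit cost and the same source.*

**Proof.** We use a common sink. Reversing all arcs then gives a common source. Let $H=\lfloor k/2\rfloor\ge k/3$ and $h=\lfloor\log(H/\delta)\rfloor$. We may assume $h\ge1$, since otherwise the claimed bound is negative. Put $N_s=(2^h-1)^s$.

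*The network.* We define networks $G_0,\dots,G_H$, each with a distinguished *exit*. The network $G_0$ consists of its exit alone. For $s\ge1$, the network $G_s$ has a new exit and one *leaf* for each $x\in\{0,1\}^h$. Every leaf has a *leaf arc* of capacity $N_{s-1}$ to the exit. To each binary string $z$ of length $\ell<h$, we attach $2^{h-\ell-1}$ disjoint copies of $G_{s-1}$. The exit of each such copy has an arc of capacity $N_{s-1}$ to every leaf with prefix $z$. Paths in $G_H$ have at most $2H\le k$ arcs, and the common sink is the exit of $G_H$.

*The requests.* To *run* a copy of $G_0$, issue one request at its vertex. To run a copy of $G_s$, draw one of its leaves $x$ uniformly and independently. Then, in *stages* $\ell=0,\dots,h-1$, run the copies attached to $x|_\ell$, one after another. This issues $N_s$ requests. The input is one run of $G_H$, so $n=N_H$.

Exactly $2^{h-\ell-1}$ leaves first differ from $x$ in position $\ell+1$. An offline solution matches them with the copies run in stage $\ell$, and it sends the $N_{s-1}$ requests of each copy through the matched leaf. Doing so at all levels gives congestion at most $1$. Hence, the fractional algorithm induced by an $\alpha$-competitive algorithm always has congestion at most $\alpha$.

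*The movement.* Consider a run of a copy of $G_s$ with $s\ge1$ and random leaf $x$. Given the input up to the end of stage $\ell$, the leaf $x$ is uniform among the $2^{h-\ell}$ leaves with prefix $x|_\ell$. Each of the $2^{h-\ell-1}N_{s-1}$ requests of this stage passes through exactly one of these leaves. At the end of the stage, their expected flow on the leaf arc of $x$ is therefore $N_{s-1}/2$.

Define the *$s$-window* of a request as the rounds after the end of its stage, up to the end of this run. When the run ends, the leaf arc of $x$ carries flow at most $\alpha N_{s-1}$. Summing over the $h$ stages, the expected movement of the requests of the run within their $s$-windows is at least $(h/2-\alpha)N_{s-1}$.

The windows of a request are pairwise disjoint, because its whole run of $G_s$ lies inside its stage of the enclosing run of $G_{s+1}$. There are $n/N_s$ runs at level $s$. Summing over all runs and levels gives

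$$
\delta n\ \ge\ H\,n\,\frac{h/2-\alpha}{2^h-1}.
$$

Since $2^h\le H/\delta$, it follows that $\alpha\ge h/2-1\ge\frac12\log(k/\delta)-3$. □

**Corollary 2.** *The following statements hold both for deterministic and for randomized algorithms.*

1. *For sparsity $k\ge1$, an unrestricted number of resources and reassignment factor $1+\delta$ with $0<\delta\le1$, the optimal competitive ratio is $\Theta(\log(2k/\delta))$.*
2. *For fixed $\eta>0$, all $k\ge2$ and $1/k\le\delta\le k^{1-\eta}$, it is $\Theta(\log k)$.*
3. *With a constant reassignment factor, single-source routing in directed networks with at most $m$ arcs has competitive ratio $\Omega(\log\log m)$.*

**Proof.** For $k\ge2$, the first two claims follow from Theorems 1 and 2 and from $\alpha\ge1$. For $k=1$, use the construction above with $H=1$ and keep only the leaf arcs as resources. For the third claim, we may assume $\delta\ge1$, so that $h\le\log H$. The network $G_s$ contains $h2^{h-1}$ copies of $G_{s-1}$, so $G_H$ has $2^{\mathcal O(hH)}$ arcs. For $k=\lfloor\sqrt{\log m}\rfloor$ and large $m$, this is at most $m$. □

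### 3.2. Jobs with switches

In the previous construction, the number of resources is exponential in $k$. We now give a more compact one, with positive integer parameters $h$ and $b$.

Let $D=\{0,\dots,2b-1\}$. A digit in $D$ is *low* if it is less than $b$, and *high* otherwise. There is one job for each $u\in D^h$, and the $n=(2b)^h$ jobs arrive in lexicographic order. The jobs with a given prefix arrive in consecutive rounds, which we call the *block* of that prefix. The resources are the pairs $(w,x)\in D^h\times\{0,1\}^h$. Their number is $R=(4b)^h$.

For every non-empty string $a$ of at most $h$ digits, draw an independent uniform bit $\sigma(a)$. Write $\sigma[u]=(\sigma(u|_1),\dots,\sigma(u|_h))$. On arrival, job $u$ reveals its *type* $(u,\sigma[u])$. There are $R$ possible types.

A job of type $(u,z)$ has one *switch* for each string $w$ that arises from $u$ by replacing one low digit by a high digit. An option of the job sets each of its switches to $0$ or $1$. Suppose that $w$ differs from $u$ in position $\ell$ and that this switch is set to $\xi$. Then the job puts load $1$ on every resource $(w,x)$ with

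$$
x|_\ell=(z_1,\dots,z_{\ell-1},\xi).
$$

The job causes no other load. We say that the switch is *wrong* if $\xi=\sigma(w|_\ell)$.

**Lemma 4.** *For every outcome of $\sigma$, the optimal makespan is at most $b$. A fractional algorithm whose makespan never exceeds $\alpha b$ has expected total movement at least $nb\,(h/4-\alpha)$.*

**Proof.** Consider a switch $w$ of job $u$, differing from $u$ in position $\ell$. The first $\ell-1$ bits of $\sigma[u]$ and $\sigma[w]$ agree. If the switch is not wrong, it therefore loads $(w,x)$ exactly when $\ell$ is the first position in which $x$ differs from $\sigma[w]$. Suppose that no switch is wrong. Then a loaded resource $(w,x)$ determines $\ell$, and it is used only by the $b$ jobs obtained from $w$ by putting a low digit in position $\ell$. This proves the first claim.

A wrong switch $w$ loads the resource $(w,\sigma[w])$. Job $u$ arrives before the block of $w|_\ell$, and the input before this block is independent of $\sigma(w|_\ell)$. Just before the block, the probability that the fractional algorithm gives to this switch being wrong thus has expectation $1/2$. Job $w$ arrives within the block. After that round, the expected load that $u$ puts on $(w,\sigma[w])$ is at least $1/2$ minus the expected movement of $u$ during the block.

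We sum over all pairs of a job and one of its switches. There are $nhb/2$ such pairs. For a fixed job $u$, the relevant blocks are disjoint, because each of their prefixes follows $u$ and then deviates from it in the last digit. For a fixed $w$, all loads are measured on the same resource after the same round, so they sum to at most $\alpha b$. If $\mu$ denotes the expected total movement, we obtain $n\alpha b\ge nhb/4-\mu$. □

To transfer this bound to other problems, we use *simulations*. For some integer $Q$, a simulation replaces every resource by $Q$ copies. It replaces every job by $Q$ consecutive jobs that depend only on its type. It may have further resources, and it must satisfy two conditions.

- **(S1)** Every option of a new job determines a setting of the switches of the original job. The total load of the option on the copies of a resource equals the load of this setting on that resource.
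- **(S2)** The optimal makespan of the new instance is at most $b$.

**Lemma 5.** *A randomized algorithm with reassignment factor $\beta$ that is $\alpha$-competitive on the instances of a simulation satisfies $\alpha\ge h/4-(\beta-1)/b$.*

**Proof.** We define a fractional algorithm for the original jobs. After each group of $Q$ arrivals, it gives every original job the average of the laws of the settings of its $Q$ new jobs. By (S1), the load of a resource is the average expected load of its copies. By (S2), this is at most $\alpha b$. The expected number of reassignments is at most $(\beta-1)nQ$, so the total movement is at most $(\beta-1)n$. Now apply Lemma 4. □

### 3.3. Vector scheduling

**Theorem 3.** *Let $d\ge2$ and $1+1/d\le\beta\le1+\log d$. For $d$-dimensional vector scheduling on at least $d^8$ unrelated machines, the optimal competitive ratio with reassignment factor $\beta$ is $\Theta(\log d)$. The lower bound holds for randomized algorithms and unit costs.*

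**Proof.** The upper bound is Theorem 1 with $k=d$ and $\delta=1/d$. For the lower bound, we may assume $d\ge256$. Let $b=64$ and $h=\lfloor(\log d)/8\rfloor$. Then $R\le d$ and $Q:=2^{hb}\le d^8$.

We use $Q$ machines, indexed by $a\in\{0,1\}^{hb}$. Each of them holds one copy of every resource. Further machines are not eligible, and further dimensions are unused. A job has at most $hb$ switches, so a string in $\{0,1\}^{hb}$ describes a setting if surplus bits are ignored.

Replace job $u$ by the jobs $(u,g)$ for $g\in\{0,1\}^{hb}$. On machine $a$, job $(u,g)$ has the load vector of the setting $a\oplus g$. This gives (S1). For (S2), let $\xi_u$ describe the setting of $u$ without wrong switches, and put $(u,g)$ on machine $g\oplus\xi_u$. Every machine then receives, for each $u$, exactly one job, and this job has setting $\xi_u$. So the makespan is at most $b$.

Lemma 5 yields $\alpha\ge h/4-(\log d)/64\ge(\log d)/64-1/4$. □

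### 3.4. Routing with many sources and sinks

A simulation by paths must prevent a request from changing to the route of another job at a shared arc. We label the arcs with points in convex position. Labelings that force canonical paths in this way are known from shortcut lower bounds [14] and from the hardness of directed routing [10].

**Lemma 6.** *There is a simulation by unit-demand requests in a directed acyclic network with unit capacities and $\mathcal O(R^8)$ arcs. The network depends only on $h$ and $b$.*

**Proof.** Number the types $1,\dots,R$. Number the resources $1,\dots,R$ so that those with the same first component $w$ are consecutive.

We first build a layered graph $F$. It has a *shared* arc $e_r$ for each resource $r$. For a type $\tau$, a bit $\xi$ and a resource $r=(w,x)$, let $e(\tau,\xi,r)=e_r$ if $\tau$ has the switch $w$ and setting it to $\xi$ loads $r$. Otherwise, let $e(\tau,\xi,r)$ be a new *private* arc. Distinct shared or private arcs have no common endpoints. Note that $e(\tau,0,r)\ne e(\tau,1,r)$.

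Each type $\tau$ has a source $s_\tau$, a sink $s'_\tau$, and the following *links* of type $\tau$:

- from $s_\tau$ to the tails of $e(\tau,0,1)$ and $e(\tau,1,1)$;
- for $r<R$, from the head of $e(\tau,\xi,r)$ to the tail of $e(\tau,\xi',r+1)$, whenever $\xi=\xi'$ or the resources $r$ and $r+1$ have different first components;
- from the heads of $e(\tau,0,R)$ and $e(\tau,1,R)$ to $s'_\tau$.

Every path from a source to a sink contains exactly $R+1$ links. Call a path from $s_\tau$ to $s'_\tau$ *proper* if all its links have type $\tau$. A proper path selects one bit for each $w$, and hence a setting of the switches of $\tau$. It contains $e_r$ exactly if this setting loads $r$. Every setting arises in this way.

Let $q=(R+1)R^2+1$ and $Q=q^2$. The network has a vertex $(v,g)$ for every vertex $v$ of $F$ and every $g\in\mathbb Z_q^2$. A shared or private arc $(v,v')$ gives arcs from $(v,g)$ to $(v',g)$. A link $(v,v')$ of type $\tau$ gives arcs from $(v,g)$ to $(v',g+(\tau,\tau^2))$. There are $\mathcal O(R^2Q)=\mathcal O(R^8)$ arcs.

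A job of type $\tau$ is replaced by the $Q$ requests

$$
\text{from }(s_\tau,g)\text{ to }\big(s'_\tau,\ g+(R+1)(\tau,\tau^2)\big),\qquad g\in\mathbb Z_q^2 .
$$

Suppose that a path for such a request uses links of types $\tau_0,\dots,\tau_R$. Then

$$
\sum_i\tau_i\equiv(R+1)\tau\quad\text{and}\quad\sum_i\tau_i^2\equiv(R+1)\tau^2\pmod q .
$$

All four numbers lie in $[0,q)$, so both congruences are equalities. It follows that $\sum_i(\tau_i-\tau)^2=0$. Thus, the path projects to a proper path of $F$. Taking the arcs above $e_r$ as the copies of resource $r$, we obtain (S1).

For (S2), select for each job a proper path without wrong switches. Route its $Q$ requests along the $Q$ lifts of this path. They use each copy of each arc of the path exactly once. Different jobs have different types, so they meet only on copies of shared arcs. There, the load is at most $b$ by the proof of Lemma 4. □

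## 4. The tradeoff for $m$ resources

We now drop the sparsity assumption and combine the previous results.

**Theorem 4.** *Let $m\ge2$ and $\beta\ge2$. For instances with at most $m$ resources, the optimal competitive ratio of online algorithms with reassignment factor $\beta$ and unrestricted running time is*

$$
\Theta\left(1+\frac{\log m}{\log\left(2+\beta/\log m\right)}\right).
$$

*The upper bound is deterministic and allows arbitrary costs. The lower bound holds for randomized routing with unit demands and unit costs in directed acyclic networks with at most $m$ arcs of unit capacity.*

**Proof.** Put $\rho=2+\beta/\log m$.

*Lower bound.* Since $R\ge4$, the network of Lemma 6 has at most $R^c$ arcs for an absolute constant $c$. Fix a constant $\kappa\ge1$ with $\kappa\ge c\,(2+\log(68\kappa))$, and let

$$
h=\left\lfloor\frac{\log m}{\kappa\log\rho}\right\rfloor,\qquad b=\lceil16\kappa\rho^2\rceil .
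$$

If $h=0$, the claim follows from $\alpha\ge1$. Otherwise, $h\ge\log m/(2\kappa\log\rho)$. As $\rho\ge2$, we have $4b\le68\kappa\rho^2\le\rho^{\kappa/c}$. So the network has at most $(4b)^{ch}\le\rho^{\kappa h}\le m$ arcs. Moreover,

$$
\frac{\beta}{b}\ \le\ \frac{\rho\log m}{16\kappa\rho^2}\ \le\ \frac{\log m}{16\kappa\log\rho}\ \le\ \frac h8 .
$$

Lemma 5 gives $\alpha\ge h/8$, as required.

*Upper bound.* If $\beta<4\log m$, then $\rho<6$, and Theorem 1 with $k=m$ and $\delta=1$ suffices. Otherwise, let

$$
B=\left\lfloor\frac{\beta}{2\log m}\right\rfloor\ge2,\qquad L=\lfloor\log_Bm\rfloor+1\le2\log m .
$$

As before, we ignore jobs with a zero option. In round $t$, let $T$ be $C^\star_{\max}(t)$ rounded up to an integer power of two. A phase is a maximal sequence of rounds with the same $T$. The jobs of earlier phases are frozen.

The *volume* of a job is the least $\ell_1$-norm of one of its options. The jobs of a phase have total volume at most $mT$. A new job takes an option of least $\ell_1$-norm and enters a *buffer*. As soon as the buffer has volume at least $T$, its jobs leave it and form a *batch*. So a phase has at most $m<B^L$ batches, and after each round the buffer causes load less than $T$.

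The batches are kept in groups $0,\dots,L-1$. If their number has the base-$B$ digits $a_0,\dots,a_{L-1}$, then group $r$ holds $a_rB^r$ batches. When a batch is formed, let $r$ be the position of the lowest non-zero digit of the new number of batches. The new batch and the contents of groups $0,\dots,r-1$ join group $r$. We then reassign the jobs of group $r$ optimally as an instance of their own, which has makespan at most $T$.

A job never passes to a lower group. Each reassignment of group $r$ increases the digit $a_r$, and the group is emptied when this digit returns to zero. So a job is reassigned at most $B-1$ times per group, counting the time it joins. It is therefore assigned at most $1+(B-1)L\le BL\le\beta$ times, whatever its cost.

A phase causes load at most $(L+1)T$, so all phases together cause load at most $4(L+1)C^\star_{\max}(t)$. Finally, $B\ge\max\{2,(\rho-2)/4\}\ge\rho^{1/4}$, and hence $L\le1+4\log m/\log\rho$. □

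## 5. Concluding remarks

For every constant reassignment factor greater than one, the optimal ratio for sparsity $k\ge2$ is $\Theta(\log k)$. Our upper bounds are deterministic and allow arbitrary costs, while our lower bounds allow randomization and use unit costs. In the ranges covered by Corollary 2 and Theorems 3 and 4, general costs are thus no harder than recourse, up to constant factors, wherever our bounds are tight. Berndt, Eberle, and Megow [6] had observed such a coincidence between the known upper bounds for restricted assignment.

Several questions remain open. For single-source routing with a constant reassignment factor greater than one, the ratio lies between $\Omega(\log\log m)$ and $\mathcal O(\log m)$. Theorem 1 matches the lower bound when paths have polylogarithmic length, but we do not know the answer for long paths. Theorem 2 gives nothing for $\delta\ge k$, and it is unclear whether some reassignment factor depending only on $k$ allows the ratio $o(\log k)$. Finally, our routing lower bounds use directed networks, and the algorithm of Section 4 solves offline instances exactly. The tradeoff may be different for undirected networks or for polynomial-time algorithms.
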